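\documentclass[11pt,a4paper,oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rt}{root}

\begin{document}

\title[Linear loops that reach every integer solution]
{From Smooth Invariants in Many Variables to Multi-Path Linear Loops that Reach Every Integer Solution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
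Loop synthesis asks for a program that maintains given polynomial equations. Linear loops have been constructed for pure difference binomials and for one quadratic equation, and they typically visit a sparse set of solutions. We show that smooth equations of any degree, in sufficiently many variables, admit a much stronger form of synthesis.

Consider $k$ equations with integer coefficients and degrees between $2$ and $D$, in $d$ variables, where $d$ is large in terms of $k$ and $D$. Assume that their leading forms define a nonsingular projective complete intersection, and that the equations either are homogeneous or have no singular complex solution. We prove that their integer solutions are exactly the values, at integer arguments, of finitely many polynomial maps with integer coefficients. Consequently, if there is an integer solution, then a multi-path linear loop with auxiliary variables reaches all integer solutions and nothing else. If there are infinitely many, then the equations generate the invariant ideal of a single-path integer linear loop with auxiliary variables. For fixed $k$ and $D$, both loops have a number of variables polynomial in $d$.
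\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A \emph{polynomial invariant} of a loop is an equation among the program variables that holds in every reachable state. \emph{Loop synthesis} starts from such equations and looks for a loop that maintains them. Humenberger, Amrollahi, Bj{\o}rner and Kov\'acs~\cite{HABK} describe the underlying challenge as that of computing the entire solution space of a polynomial equation by affine operations alone. Kenison, Kov\'acs and Varonka~\cite{KKV} construct linear loops for pure difference binomials. They note that a non-trivial loop can exist only if the equations have infinitely many solutions, and they set the further aim of making the given ideal precisely the invariant ideal. Both papers ask how many program variables a loop needs.

\emph{In this paper, we answer these questions over the integers for smooth systems whose number of variables is large in terms of the number and degrees of the equations.}

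\smallskip
\noindent\textbf{Linear Loop Synthesis.}
An \emph{integer linear loop} with $s$ variables is a program
\[
 u\leftarrow u_0;\quad \text{while } \star \text{ do } u\leftarrow Mu ,
\]
with $u_0\in\Z^s$ and $M\in\Z^{s\times s}$. A \emph{multi-path} loop has finitely many update matrices, and applies any one of them in each iteration. Loops are single-path unless we say otherwise. The specification concerns the first $d$ variables $x=(x_1,\dots,x_d)$, and the others are \emph{auxiliary}. The \emph{reachable set} is the set of values taken by $x$. The loop is \emph{non-trivial} if this set is infinite. Its \emph{invariant ideal} consists of the polynomials in $\overline{\Q}[x]$ that vanish on the reachable set.

\smallskip
\noindent\textbf{Linear Loops and Polynomial Families.}
A \emph{polynomial family} is a set $\Phi(\Z^r)\subseteq\Z^d$, where $\Phi$ is a polynomial map with integer coefficients. A multi-path loop can traverse such a set by storing the monomials in the $r$ parameters.

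\begin{example}
The construction of~\cite{KKV} realises the ideal $\langle xy-z^2\rangle$ by the update $(x,y,z)\leftarrow(4x,9y,6z)$, started at $(1,1,1)$. This loop misses most solutions. The set of all integer solutions is the polynomial family $(ca^2,cb^2,cab)$. The substitutions $a\mapsto a\pm1$, $b\mapsto b\pm1$ and $c\mapsto c\pm1$ act linearly on the monomials of degree at most three in $a,b,c$. They give a loop with six paths that reaches every integer solution.
\end{example}

Outside such examples, complete parametrisations are hard to come by. Skolem's question of whether the integer solutions of $x_1x_2-x_3x_4=1$ form a polynomial family was open for some seventy years, until Vaserstein~\cite{Vas} showed that they do. We obtain complete parametrisations in every degree for the following class, which contains a Zariski-general system of given degrees.

\begin{definition}\label{def:smooth}
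Let $p=(p_1,\dots,p_k)$ be polynomials in $\Z[x_1,\dots,x_d]$, and let $F=(F_1,\dots,F_k)$ be their leading forms. The system $p$ is \emph{smooth} if
\begin{enumerate}
\item the Jacobian matrix of $F$ has rank $k$ at every non-zero complex zero of $F$, and
\item either $p=F$, or the Jacobian matrix of $p$ has rank $k$ at every complex zero of $p$.
\end{enumerate}
We write $V$ for the variety $p_1=\dots=p_k=0$.
\end{definition}

\noindent\textbf{Our Contributions.}
Our main result is Diophantine.

\begin{theorem}\label{thm:main}
For all $k\ge1$ and $D\ge2$ there are constants $d_0$ and $C$ with the following property. Let $p$ be a smooth system of $k$ polynomials with degrees between $2$ and $D$, in $d\ge d_0$ variables. Then $V(\Z)$ is a finite union of polynomial families. Each family is given by a map of degree at most $C$ in at most $Cd$ parameters.
\end{theorem}

There is no hypothesis on the parity of the degrees or on real or $\ell$-adic solutions. The number of families may depend on the coefficients of $p$, and we give no explicit value for $d_0$.

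\begin{corollary}
Let $D\ge2$ and let $d$ be sufficiently large in terms of $D$. For all non-zero integers $c_1,\dots,c_d$ and every integer $c$, the integer solutions of $c_1x_1^D+\dots+c_dx_d^D=c$ form a finite union of polynomial families.
\end{corollary}

Thus, for large $d$, the equation $x_1^D+\dots+x_{d-1}^D=x_d^D$ has a complete solution by finitely many formulae, as the Pythagorean equation does. For loops we deduce the following.

\begin{theorem}\label{thm:loops}
Let $p$ be as in Theorem~\ref{thm:main}. There is a constant $C'$, depending only on $k$ and $D$, for which the following hold.
\begin{enumerate}
\item If $V(\Z)\ne\emptyset$, then $V(\Z)$ is the reachable set of a multi-path integer linear loop with at most $d^{C'}$ variables.
\item The following are equivalent:
\begin{enumerate}
\item $V(\Z)$ is infinite;
\item $F$ has a non-zero real zero, and $V(\Z_\ell)\neq\emptyset$ for every prime $\ell$;
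\item $\langle p_1,\dots,p_k\rangle$ is the invariant ideal of an integer linear loop with at most $d^{C'}$ variables;
\item $p_1,\dots,p_k$ are invariants of a non-trivial integer linear loop.
\end{enumerate}
\end{enumerate}
\end{theorem}

We prove Theorem~\ref{thm:main} in Section~\ref{sec:families} and Theorem~\ref{thm:loops} in Section~\ref{sec:loops}. Section~\ref{sec:further} gives a polynomial lower bound on the number of variables, and shows that neither hypothesis of Theorem~\ref{thm:main} can be omitted. Related work is discussed in Section~\ref{sec:discussion}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Polynomial Maps}
For a polynomial map $X$ we write $X_j$ for its homogeneous component of degree $j$, so that $X_0=X(0)$. Subscripts on a system of polynomials, such as $p_i$, denote its members. The Jacobian matrix of a system $f$ is $\dd f$. A zero of $f$ is \emph{nonsingular} if the rows of $\dd f$ are linearly independent there. For zeros over $\Z_\ell$ we mean independence over $\Q_\ell$. The Euclidean norm is $|\cdot|$.

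\subsection{Birch Rank}
The \emph{Birch locus} of a system of forms is the set of points, over an algebraic closure, at which their gradients are linearly dependent. It is a cone. Its codimension is the \emph{Birch rank}, taken to be the number of variables if the locus is empty. The Birch rank of a system of polynomials is that of its leading forms.

For a smooth system, the Birch locus meets $F=0$ only at the origin. Hence it has dimension at most $k$, and the Birch rank is at least $d-k$.

The next theorem goes back to Birch~\cite{Bir} and Schmidt~\cite{Sch}. In this form it follows from the asymptotic formula of Browning and Heath-Brown \cite[Theorem~1.2 and Corollary~1.3]{BHB}, whose local densities are positive under the stated hypotheses. For inhomogeneous polynomials, see the remark after their Theorem~1.2, and~\cite{FM}.

\begin{theorem}\label{thm:birch}
For all $R,\Delta$ there is a number $B(R,\Delta)$ with the following property. Let $f$ be a system of $R$ non-constant polynomials in $\Z[v_1,\dots,v_n]$, of degrees at most $\Delta$ and Birch rank at least $B(R,\Delta)$. Suppose that $f$ has a nonsingular zero in $\Z_\ell^n$ for every prime $\ell$, and that its leading forms have a nonsingular real zero $v_\infty\ne0$. Then $f$ has non-zero integer zeros whose directions are arbitrarily close to that of $v_\infty$.
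\end{theorem}

By Brauer's theorem~\cite{Brauer}, any $R$ forms of positive degrees at most $\Delta$ over $\Q_\ell$ have a common non-zero zero once there are enough variables. The threshold can be chosen independently of $\ell$; see~\cite{Woo}. We take $B(R,\Delta)$ to be an integer exceeding both this threshold and $R+1$.

\begin{lemma}\label{lem:local}
Let $f$ be a system of $R$ non-constant polynomials in $n$ variables over a field $K$, of degrees at most $\Delta$ and Birch rank at least $B=B(R,\Delta)$.
\begin{enumerate}
\item Over $\overline K$, the system generates a prime ideal. Its variety has dimension $n-R$, and the singular zeros form a proper closed subset.
\item If $K=\Q_\ell$, then $f$ has a nonsingular zero in $K^n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Homogenise $f$ with a variable $v_0$. Consider the cone on which the Jacobian with respect to $v_1,\dots,v_n$ has rank less than $R$. It meets $v_0=0$ in the Birch locus, so it has dimension at most $n+1-B\le n-1-R$. The homogenised system therefore defines a complete intersection that is nonsingular in codimension one. This is a normal cone, so it is integral. It is not contained in $v_0=0$, because the leading forms define a variety of dimension $n-R$. Setting $v_0=1$ gives (1).

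For (2), choose a $B$-dimensional subspace over $\Q_\ell$ that contains no non-zero point of the Birch locus. By Brauer's theorem it contains a non-zero zero of the leading forms, and this zero is nonsingular. The implicit function theorem moves it to a zero of the homogenised system with $v_0\ne0$, keeping the rank of the Jacobian in $v_1,\dots,v_n$.
\end{proof}

\subsection{Round Sections of Real Forms}
We use the Gromov--Milman conjecture, proved by Dol'nikov and Karasev.

\begin{theorem}[{\cite[Theorem~1]{DK}}]\label{thm:GM}
For all $a,b\ge1$ there is $n_0$ such that every real form of degree $2a$ on $\R^n$, with $n\ge n_0$, is a constant multiple of $|\lambda|^{2a}$ on some $b$-dimensional subspace.
\end{theorem}

Applied to the square of a form of odd degree, with $b\ge2$, the theorem gives a subspace on which that form vanishes. By passing to successive subspaces, we can treat any fixed number of forms at once.

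\section{From smooth systems to polynomial families}\label{sec:families}

We enlarge a solution $x$ to a polynomial map $X$ with $X(0)=x$, along which $p$ becomes a fixed model system $g$. The space of these maps will be a polynomial retract of an affine space, so it is easy to parametrise. The work lies in showing that the integer solutions have such enlargements with a common denominator.

\subsection*{Outline of the Construction}
\leavevmode\par\smallskip\hrule\smallskip
\begin{description}
\item[Input] A smooth system $p$ in sufficiently many variables.
\item[Step 1] Choose a system $g$ all of whose lower-order perturbations are solved by one polynomial formula.
\item[Step 2] From a suitable homogeneous map $\nu$ with $F\circ\nu=0$, build a polynomial map $\Phi_\nu$ into $V$ that returns $X(0)$ whenever $p\circ X=g$.
\item[Step 3] Show that, for given $X(0)=x$, the equations $p\circ X=g$ have large rank.
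\item[Step 4] For each real direction at infinity, choose $\nu$ so that these equations satisfy the real hypothesis of Theorem~\ref{thm:birch}.
\item[Step 5] Solve them with a denominator independent of $x$.
\item[Output] Finitely many polynomial families with union $V(\Z)$.
\end{description}
\smallskip\hrule

\subsection*{Input}
Let $D_i$ be the degree of $p_i$, and put
\[
 e=8D^2,\qquad J_i=e(D_i-1).
\]
A quantity is \emph{bounded} if it is bounded in terms of $k$ and $D$ alone. Finitely many times below we require $d$ to exceed a bounded quantity, and these requirements define $d_0$.

\subsection*{Step 1: Model system $g$}
A polynomial of negative degree is understood to be zero.

\begin{lemma}\label{lem:root}
Let $J_1,\dots,J_k$ be any non-negative integers. There are $m\ge0$ and $g_1,\dots,g_k\in\Z[y_1,\dots,y_m]$, with $\deg g_i\le J_i$ and $g(0)=0$, such that the affine space
\[
 \mathcal A=\{(P_1,\dots,P_k) : \deg(P_i-g_i)<J_i \text{ for all } i\}
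\]
carries a polynomial map $\rt\colon\mathcal A\to\C^m$, defined over $\Q$, with
\[
 P(\rt P)=0\quad\text{for all } P\in\mathcal A,\qquad \rt g=0 .
\]
\end{lemma}

\begin{proof}
We use induction on $\max J_i$. If every $J_i$ is zero, take $m=0$ and $g=0$. Otherwise let $g'(y')$, $\mathcal A'$ and $\rt'$ belong to the numbers $\max(J_i-1,0)$. If $J_i=0$, put $g_i=0$. If $J_i\ge1$, introduce a variable $z_{i,\alpha}$ for each monomial $y'^\alpha$ of degree $J_i-1$, and put
\[
 g_i(y',z)=g_i'(y')+\sum_\alpha z_{i,\alpha}\,y'^\alpha .
\]

Let $P\in\mathcal A$ and $J_i\ge1$. The difference $P_i-\sum_\alpha z_{i,\alpha}y'^\alpha$ has total degree at most $J_i-1$. So its terms of degree $J_i-1$ in $y'$ do not involve $z$. Let $\zeta_{i,\alpha}$ be the coefficient of the monomial $y'^\alpha$ in $g_i'-P_i$. Then $P(\cdot,\zeta)\in\mathcal A'$, and we define
\[
 \rt P=\bigl(\rt' P(\cdot,\zeta),\ \zeta\bigr).
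\]
This is a zero of $P$ and depends polynomially on $P$. For $P=g$ we have $\zeta=0$ and $P(\cdot,0)=g'$, so $\rt g=0$.
\end{proof}

From now on $m$, $g$, $\mathcal A$ and $\rt$ belong to $J_i=e(D_i-1)$. Both $m$ and the degree of $\rt$ are bounded.

\subsection*{Step 2: Polynomial map $\Phi_\nu$}
A homogeneous polynomial map $\nu$ of degree $n$, with values in $\C^d$, is \emph{spanning} if every $k$-tuple of forms of degrees $n(D_i-1)$ equals $\dd F(\nu)\,v$ for some constant vector $v$. This is an open condition. It is preserved when $\nu$ is composed with an injective linear map. Multiplying by monomials, we see that every tuple of forms of degrees $n(D_i-1)+j$ then equals $\dd F(\nu)\,\eta$ for some homogeneous map $\eta$ of degree $j$.

Let $m'\ge m$ be a bounded integer, to be fixed in Step~3. Call $\nu\colon\C^m\times\C^{m'}\to\C^d$ a \emph{frame} if it is homogeneous of degree $e$, has rational coefficients, is spanning, and satisfies $F\circ\nu=0$. Frames are constructed in Step~4. Given a frame, we consider the maps
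\begin{equation}\label{eq:X}
 X(y)=X_0+X_1(y)+\dots+X_{e-1}(y)+\nu(y,Ay),\qquad y\in\C^m .
\end{equation}
Their \emph{parameters} are the entries of the $m'\times m$ matrix $A$ and the coefficients of $X_0,\dots,X_{e-1}$. The number $r$ of parameters is at most a bounded multiple of $d$.

\begin{proposition}\label{prop:Phi}
For every frame $\nu$ there is a polynomial map $\Phi_\nu\colon\C^r\to V$ of bounded degree, with rational coefficients, whose value at the parameters of $X$ is $X_0$ whenever $p\circ X=g$.
\end{proposition}

\begin{proof}
Since $\nu$ is spanning, for $0\le j<e$ there is a $\Q$-linear map $\sigma_j$ that sends a tuple $H(y)$ of forms of degrees $J_i+j$ to a homogeneous map $\sigma_j(H)(y)$ of degree $j$, with
\[
 \dd F(\nu(y,y'))\,\sigma_j(H)(y)=H(y)
\]
identically in $(y,y')$. In particular this holds for $y'=Ay$, whatever $A$ is.

The component of $p_i\circ X$ of degree $eD_i$ is $F_i(\nu(y,Ay))=0$. Suppose we add to $X$ a homogeneous map $\eta$ of degree $j<e$. Then the components of $p_i\circ X$ of degree above $J_i+j$ are unchanged, and that of degree $J_i+j$ changes by $\dd F_i(\nu(y,Ay))\,\eta$.

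For $j=e-1,\dots,0$ in turn, replace $X_j$ by $X_j-\sigma_j(H)$, where $H_i$ is the current component of degree $J_i+j$ of $p_i\circ X-g_i$. The resulting map $\widetilde X$ satisfies $p\circ\widetilde X\in\mathcal A$. Its coefficients are polynomials of bounded degree in the parameters. Define
\[
 \Phi_\nu=\widetilde X\bigl(\rt(p\circ\widetilde X)\bigr).
\]
By Lemma~\ref{lem:root} this point lies on $V$. If $p\circ X=g$, then $\widetilde X=X$ and the value is $X(0)$.
\end{proof}

\subsection*{Step 3: Rank of the equations for $X$}
Fix $X_0=x\in V$ in~\eqref{eq:X}. The components of $p_i\circ X-g_i$ of degrees $0$ and $eD_i$ vanish. So $p\circ X=g$ is equivalent to the system
\[
 S_x:\quad \text{the coefficient of $y^\beta$ in $p_i\circ X-g_i$ is zero},\qquad 1\le|\beta|<eD_i,\quad 1\le i\le k,
\]
in the remaining parameters. The number $R$ of equations is bounded and does not depend on $m'$. We put
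\[
 B_0=B(R,eD),\qquad m'=m+B_0 .
\]

Give weight $j$ to the coefficients of $X_j$, and weight $1$ to the entries of $A$. The equation indexed by $(i,\beta)$ has weight at most $|\beta|$. Its part of weight $|\beta|$ is the coefficient of $y^\beta$ in $p_i\circ X^\infty$, where
\begin{equation}\label{eq:Xinf}
 X^\infty(y)=x+X_1(y)+\dots+X_{e-1}(y)+\nu(0,Ay).
\end{equation}
These parts form a weighted homogeneous system $S_x^\infty$. Our aim in this step is to show that its Jacobian has full rank outside a set of large codimension.

The following definitions and the next three lemmas apply to any system $p$ with leading forms $F$, and in particular to $F$ itself. A polynomial map $X$ \emph{isolates} a polynomial $H$ \emph{in position $i$} if there is a constant vector $v$ with
\[
 \dd p_i(X)\,v=H,\qquad \dd p_j(X)\,v=0\quad\text{for all $j\ne i$ with $D_j\le D_i$}.
\]
The polynomials isolated in a given position form a vector space. Let $Z\subseteq\C^d$ be a subspace. Vectors $w_1,\dots,w_n\in\C^d$ are \emph{free over $Z$} if the map
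\[
 Z\times\C^n\to\C^d,\qquad (z,\lambda)\mapsto z+\textstyle\sum_a\lambda_aw_a ,
\]
isolates, in each position $i$, every form of degree $D_i-1$ in $\lambda$.

\begin{lemma}\label{lem:free}
The tuples $(w_1,\dots,w_n)$ that are not free over $Z$ lie in a closed set of codimension at least $d-c$, where $c$ depends only on $k$, $D$, $n$ and $\dim Z$.
\end{lemma}

\begin{proof}
It suffices to treat one position $i$. Let $T$ be the space of tuples of polynomials of degree less than $D_i$ on $Z\times\C^n$, indexed by those $j$ with $D_j\le D_i$. Suppose freeness fails in position $i$. Then there is a linear functional $\theta$ on $T$ that is non-zero on some monomial $\lambda^\alpha$ of degree $D_i-1$ placed in position $i$, and such that
\begin{equation}\label{eq:theta}
 \theta\Bigl(\bigl(\dd p_j(z+\textstyle\sum_a\lambda_aw_a)\,v\bigr)_j\Bigr)=0\qquad\text{for all } v\in\C^d.
\end{equation}
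We show that, for each such $\theta$, these equations in $w$ define a set of codimension at least $d-k$. Letting $\theta$ vary then loses at most $\dim T$.

The equations have degree at most $D_i-1$ in $w$. For $|\alpha|=D_i-1$, their part of multidegree $\alpha$ in $(w_1,\dots,w_n)$ is
\[
 \widetilde G_\alpha(\underbrace{w_1,\dots,w_1}_{\alpha_1},\dots,\underbrace{w_n,\dots,w_n}_{\alpha_n},v).
\]
Here $\widetilde G_\alpha$ is the symmetric multilinear form of a linear combination $G_\alpha$ of the $F_j$ with $D_j=D_i$. By the choice of $\theta$, some combination $G_\alpha$ is non-trivial.

Give the coordinates of $w_a$ the weight $L+D^a$, with $L$ a large integer. Distinct $\alpha$ of degree $D_i-1$ then have distinct weights, which exceed the weights of all terms of lower degree. Let $\alpha$ have the greatest weight among those with $G_\alpha$ non-trivial. Passing to the initial ideal for positive weights preserves dimension. So the solution set of~\eqref{eq:theta} has dimension at most that of the cone $Y$ on which the part of multidegree $\alpha$ vanishes for all $v$.

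The diagonal $w_1=\dots=w_n$ is a linear subspace of codimension $(n-1)d$. It meets $Y$ in the critical locus of $G_\alpha$, which lies in the Birch locus of $F$ and so has dimension at most $k$. Therefore $\dim Y\le(n-1)d+k$, as required.
\end{proof}

A polynomial map $X$ of degree at most $n$ is \emph{rich} (in degree $n$) if
\begin{enumerate}
\item[(R1)] $\dd p(X_0)$ has rank $k$;
\item[(R2)] in each position $i$, it isolates every monomial whose degree is between $D_i-1$ and $(n-1)(D_i-1)$;
\item[(R3)] $X_n$ is spanning.
\end{enumerate}
Richness is preserved by composition with an injective linear map.

\begin{lemma}\label{lem:rich}
Let $\mathcal I$ be a set of exponents of monomials of degree at most $n$, and let $(w_\alpha)_{\alpha\in\mathcal I}$ be free over $Z$. Let
\[
 X(y)=z(y)+\sum_{\alpha\in\mathcal I}\kappa_\alpha y^\alpha w_\alpha ,
\]
where $z(y)$ is a $Z$-valued polynomial map of degree at most $n$ and all $\kappa_\alpha\ne0$. If $\mathcal I$ includes all exponents of degrees $1,\dots,n-1$, then \textup{(R2)} holds. If it includes all exponents of degree $n$, then \textup{(R3)} holds.
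\end{lemma}

\begin{proof}
Substitute $z=z(y)$ and $\lambda_\alpha=\kappa_\alpha y^\alpha$ in the definition of freeness. We find that $X$ isolates in position $i$ every product of $D_i-1$ monomials from $\mathcal I$. This proves the first claim.

For the second, the component of degree $n(D_j-1)$ of $\dd p_j(X)v$ is $\dd F_j(X_n)v$. Hence, with respect to $F$, the map $X_n$ isolates in position $i$ every form of degree $n(D_i-1)$. We obtain any prescribed tuple by adjusting the positions in order of increasing $D_i$.
\end{proof}

\begin{lemma}\label{lem:onto}
Let $X$ be rich in degree $n\ge2D^2$. Let $H=(H_1,\dots,H_k)$, where the terms of $H_i$ have degrees in $[1,nD_i-1]$. Then $H=\dd p(X)\,\eta$ for a polynomial map $\eta$ whose terms have degrees in $[1,n-1]$.
\end{lemma}

\begin{proof}
Put $\mu_i=(D-D_i+1)D\le D^2$. We first show that the image of $\eta\mapsto\dd p(X)\eta$ contains every tuple that has a monomial of degree in $[\mu_i,nD_i-\mu_i]$ in position $i$, and zeros elsewhere. We use downward induction on $D_i$.

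Put $a=\mu_i-D+1\ge1$. The monomial factors as $y^\alpha y^\beta$ with
\[
 a\le|\alpha|\le n-a,\qquad D_i-1\le|\beta|\le(n-1)(D_i-1).
\]
Let $v$ isolate $y^\beta$ in position $i$, and take $\eta=y^\alpha v$. This gives the required tuple, except for errors in the positions $j$ with $D_j>D_i$. The error in position $j$ has terms of degrees in $[a,nD_j-a]$. Since $\mu_j<a$, the induction hypothesis removes it.

Now let $H$ be arbitrary. For $b=1,\dots,D^2$ in turn, use (R3) and a homogeneous $\eta$ of degree $n-b$ to remove the components of degrees $nD_i-b$. Next, for $b=1,\dots,D^2$ in turn, use (R1) and a homogeneous $\eta$ of degree $b$ to remove the components of degree $b$. The second round creates only terms of degree at most $n(D_i-1)+D^2\le nD_i-D^2$. What remains has terms of degrees in $[D^2,nD_i-D^2]$, so it lies in the image by the first part.
\end{proof}

\begin{proposition}\label{prop:rank}
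Let $\nu$ be a frame and $x$ a nonsingular complex zero of $p$. The Jacobian of $S_x^\infty$ has rank $R$ outside a closed set of codimension at least $B_0$.
\end{proposition}

\begin{proof}
Let $Z$ be spanned by $x$ and the coefficient vectors of $\nu$. Its dimension is bounded. Suppose that $A$ is injective and that the coefficient vectors of $X_1,\dots,X_{e-1}$ are free over $Z$. Then $X^\infty$ is rich in degree $e$: (R1) holds because $x$ is nonsingular, (R2) by Lemma~\ref{lem:rich}, and (R3) because $\nu$ is spanning. By Lemma~\ref{lem:onto} the Jacobian has rank $R$.

The matrices $A$ that are not injective have codimension $m'-m+1>B_0$. By Lemma~\ref{lem:free}, the tuples that are not free have codimension at least $B_0$ when $d$ is large.
\end{proof}

\subsection*{Step 4: Real solutions and the frame $\nu$}
Fix a real zero $\xi$ of $F$ with $|\xi|=1$. It is nonsingular, by Definition~\ref{def:smooth}. The projective variety $F=0$ need not contain a real line, as $x_1^4+\dots+x_{d-1}^4=x_d^4$ shows. We therefore work with maps of higher degree. In this step, freeness and richness refer to the system $F$.

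We first find a real curve through $\xi$. The idea of smoothing a pair of conjugate curves is due to Koll\'ar~\cite{Kol}. We give an explicit version, since we need to control the degree. Put $h=e/2=4D^2$.

\begin{lemma}\label{lem:curve}
Consider the map $\gamma\mapsto F\circ\gamma$, from real polynomial curves of degree at most $h$ with $\gamma(0)=\xi$, to $k$-tuples of real polynomials of degrees at most $hD_i$ that vanish at $0$. It has a zero at which it is a submersion.
\end{lemma}

\begin{proof}
Put $n=h/2=2D^2$, and consider complex curves $c(\tau)=\xi+c_1\tau+\dots+c_n\tau^n$. The condition $F\circ c=0$ consists of a bounded number of equations, and it has the solution $c_1=\dots=c_n=0$. So its solution set has bounded codimension. By Lemma~\ref{lem:free} there is a solution with $c_1,\dots,c_n$ free over $\C\xi$. This curve is rich, by Lemma~\ref{lem:rich}. The map that sends $(c_1,\dots,c_n)$ to the coefficients of $\tau,\dots,\tau^{nD_i}$ in the $F_i\circ c$ is a submersion there: (R3) deals with the top coefficients, and Lemma~\ref{lem:onto} with the others.

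Put $q=t/(1+\iu t)$ and $\bar q=t/(1-\iu t)$. Let $\mathcal R_b$ be the space of functions $f(t)/(1+t^2)^b$, where $f$ is a real polynomial of degree at most $2b$ with $f(0)=0$. By partial fractions, each element of $\mathcal R_b$ is uniquely
\[
 \sum_{j=1}^b\bigl(a_jq^j+\bar a_j\bar q^{\,j}\bigr),\qquad a_j\in\C .
\]
Since $\bar q=1/(q^{-1}-2\iu)$, the number $a_j$ is the coefficient of $q^j$ in the expansion at $q=\infty$. For real $\eps\ne0$ put
\[
 \Gamma=\xi+\sum_{j=1}^n\eps^j\bigl(c_jq^j+\bar c_j\bar q^{\,j}\bigr)\ \in\ \xi+\mathcal R_n^d .
\]
Then $F_i\circ\Gamma\in\mathcal R_{nD_i}$.

Expand $F_i\circ\Gamma$ at infinity in the variable $\tau=\eps q$. Here $\eps\bar q=\eps/(\eps\tau^{-1}-2\iu)$ is a power series in $\tau^{-1}$ whose coefficients are polynomials in $\eps$ that vanish at $\eps=0$. So the coefficients of $\tau,\dots,\tau^{nD_i}$ are polynomials in the $c_j$, the $\bar c_j$ and $\eps$. At $\eps=0$ they are the coefficients of $F_i\circ c$. By the implicit function theorem, for small $\eps\ne0$ they have a common zero at which their real differential in $(c_1,\dots,c_n)$ is onto.

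For this $\eps$, the map $\xi+\mathcal R_n^d\to\bigoplus_i\mathcal R_{nD_i}$ given by $F$ has a zero at which it is a submersion. The substitution $\gamma=(1+t^2)^n\,\Gamma$ identifies it with the map in the statement.
\end{proof}

Next we thicken the curve to a map in many variables. It is essential that the degree $e$ does not depend on their number, because $m$ was chosen in terms of $e$.

\begin{lemma}\label{lem:thick}
There is a real polynomial map $\psi\colon\R^{m+m'}\to\R^d$, rich in degree $e$, with $\psi(0)=\xi$ and $F\circ\psi=0$.
\end{lemma}

\begin{proof}
Take $\gamma$ from Lemma~\ref{lem:curve}. Choose a real subspace $Z$ of bounded dimension that contains the coefficients of $\gamma$, and such that the map of that lemma remains a submersion at $\gamma$ when restricted to $Z$-valued curves. This is possible because its target has bounded dimension.

By Lemma~\ref{lem:free}, for any bounded $n_0$ there are real vectors $w_1,\dots,w_{n_0}$ that are free over $Z\otimes\C$. Expand $F_i(z+\sum_a\lambda_aw_a)$ in monomials in the coordinates of $z\in Z$. The coefficients are forms in $\lambda$, and their number does not depend on $n_0$. Take $n_0$ large enough and apply Theorem~\ref{thm:GM} to all of them. Choosing an orthonormal basis of the resulting subspace, we obtain vectors $w_\alpha$, indexed by the monomials of degrees $1,\dots,e$ in $m+m'$ variables, such that
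\[
 F_i\Bigl(z+\sum_\alpha\lambda_\alpha w_\alpha\Bigr)=G_i\Bigl(z,\sum_\alpha\lambda_\alpha^2\Bigr)\qquad(z\in Z).
\]
Here $G_i(z,\rho)$ is a polynomial, homogeneous of degree $D_i$ when $\rho$ has weight $2$, and $G_i(z,0)=F_i(z)$. The $w_\alpha$ are again free, because every form on a subspace of $\R^{n_0}$ extends to $\R^{n_0}$.

Put $\rho(t)=t+t^2+\dots+t^e$. For a $Z$-valued curve $\gamma'$ of degree at most $h$ with $\gamma'(0)=\xi$, the polynomial $G_i(\gamma'(t),\eps^2\rho(t))$ vanishes at $0$. It has degree at most $hD_i$, since $e=2h$. By the implicit function theorem, for some small $\eps\ne0$ there is such a curve $\gamma'$ for which all these polynomials are zero. Define
\[
 \psi(y)=\gamma'(|y|^2)+\eps\sum_{1\le|\alpha|\le e}\sqrt{\frac{|\alpha|!}{\alpha!}}\;y^\alpha w_\alpha .
\]
By the multinomial theorem, the squares of the coefficients of the $w_\alpha$ sum to $\eps^2\rho(|y|^2)$. Hence $F\circ\psi=0$. The map $\psi$ has degree at most $e$ and $\psi(0)=\xi$. It is rich by Lemma~\ref{lem:rich}.
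\end{proof}

\begin{proposition}\label{prop:real}
There are a frame $\nu$ and a number $\delta>0$ such that $S_x^\infty$ has a nonsingular real zero for every $x\in V(\R)$ in the region
\[
 U_\xi=\bigl\{x : |x|>1/\delta,\ \bigl|x/|x|-\xi\bigr|<\delta\bigr\}.
\]
\end{proposition}

\begin{proof}
Take $\psi$ from Lemma~\ref{lem:thick}. We first show that there are frames arbitrarily close to $\psi_e$. The condition $F\circ\nu=0$ is a bounded system of forms in the coefficients of $\nu$. Its differential is $\eta\mapsto\dd F(\nu)\eta$, which is onto when $\nu$ is spanning. By Lemmas~\ref{lem:free} and~\ref{lem:rich}, with $Z=0$, its Birch rank is at least $d$ minus a bounded quantity. It has the nonsingular real zero $\psi_e$. By Lemma~\ref{lem:local} and scaling, it has a nonsingular zero over every $\Z_\ell$. Theorem~\ref{thm:birch} and a rational rescaling give rational zeros arbitrarily close to $\psi_e$. Those close enough are spanning, so they are frames.

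Fix an injective real $m'\times m$ matrix $A_0$. Let $P_i(\eps;x)=\eps^{D_i}p_i(x/\eps)$ be the homogenisation of $p_i$. Consider the equations stating that the components of degrees $1,\dots,eD_i-1$ of
\begin{equation}\label{eq:real}
 P_i\bigl(\eps;\ x'+Y_1(y)+\dots+Y_{e-1}(y)+\nu(0,A_0y)\bigr)
\end{equation}
vanish. The unknowns are homogeneous maps $Y_j$ of degree $j$, and $(\eps,x',\nu)$ are parameters. At $(0,\xi,\psi_e)$, the components of $\psi(0,A_0y)$ form a solution. This map is rich, so by Lemma~\ref{lem:onto} the solution is nonsingular. Hence there is a nonsingular real solution whenever $\eps$, $x'$ and $\nu$ are within some $\delta>0$ of $0$, $\xi$ and $\psi_e$. Fix a frame $\nu$ within this distance.

For $x\in V(\R)\cap U_\xi$, take $\eps=1/|x|$ and $x'=\eps x$. Put $X_j=Y_j/\eps$ and $A=\eps^{-1/e}A_0$. Then~\eqref{eq:real} equals $\eps^{D_i}p_i\circ X^\infty$, with $X^\infty$ as in~\eqref{eq:Xinf}. This is a nonsingular real zero of $S_x^\infty$.
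\end{proof}

\subsection*{Step 5: Common denominator}
Regard $V$ as a scheme over $\Z$. Put $V^\circ=V$ if $p\ne F$, and let $V^\circ$ be the complement of the zero section if $p=F$. In the second case, $V^\circ(\Z)$ and $V^\circ(\Z_\ell)$ consist of the primitive zeros. In both cases every complex point of $V^\circ$ is a nonsingular zero of $p$, and each $V^\circ(\Z_\ell)$ is compact.

\begin{proposition}\label{prop:denom}
For every frame $\nu$ there is an integer $N\ge1$ with the following property. If $x\in V^\circ(\Z)$ and $S_x^\infty$ has a nonsingular real zero, then $S_x$ has a solution with all entries in $N^{-1}\Z$.
\end{proposition}

\begin{proof}
\emph{Removing the weights.} For each unknown $u_j$ of $S_x$, of weight $\omega_j$, substitute
\[
 u_j=\sum_{a=1}^{B_0}\ \prod_{b=1}^{\omega_j}v_{j,a,b},
\]
where the $v_{j,a,b}$ are new variables. Write $u=\pi(v)$. Each fibre of $\pi$ is a product of hypersurfaces, so taking preimages preserves codimension. At a critical point of $\pi$, for some $j$ all $B_0$ products have a zero factor. So the critical locus has codimension at least $B_0$. Every real $u$ has a real preimage that is not critical: take $u_j\cdot1\cdots1$ as the first product and make the others zero.

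Let $f_x(v)$ be the system obtained from $S_x$. Its coefficients are polynomials in $x$ over $\Q$. The equation indexed by $(i,\beta)$ has degree at most $|\beta|<eD$, and the parts of degree $|\beta|$ form the system $S_x^\infty\circ\pi$. By Proposition~\ref{prop:rank}, these forms have Birch rank at least $B_0$ for every $x\in V^\circ(\C)$. In particular they are the leading forms of $f_x$. They have a nonsingular real zero whenever $S_x^\infty$ does.

\emph{Large primes.} Invert the denominators of the coefficients of $f$. The set of points of $V^\circ$ at which the Birch rank of $S_x^\infty\circ\pi$ is less than $B_0$ is constructible and has no complex point. It therefore lies over finitely many primes. Let $\ell$ be any other prime and $x\in V^\circ(\Z_\ell)$. By Lemma~\ref{lem:local}(1), the reduction of $f_x$ defines a geometrically irreducible variety, whose singular zeros form a proper closed subset. The number and degrees of the equations for both sets do not depend on $x$ or $\ell$. By the Lang--Weil estimate~\cite{LW}, there is a nonsingular zero over $\mathbb F_\ell$ once $\ell$ exceeds a constant independent of $x$. Hensel's lemma lifts it to a nonsingular zero over $\Z_\ell$.

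\emph{The remaining primes.} Let $\ell$ be one of the finitely many primes excluded so far, and let $x\in V^\circ(\Z_\ell)$. The field $\Q_\ell$ embeds in $\C$, so $f_x$ has Birch rank at least $B_0$. By Lemma~\ref{lem:local}(2) it has a nonsingular zero over $\Q_\ell$. By the implicit function theorem, this zero extends continuously to nonsingular zeros of $f_{x'}$ for all $x'$ near $x$. Since $V^\circ(\Z_\ell)$ is compact, there is an exponent $a_\ell\ge0$ such that every $f_x$ has a nonsingular zero with entries in $\ell^{-a_\ell}\Z_\ell$.

\emph{Conclusion.} Put $N_0=\prod\ell^{a_\ell}$, and let $x$ be as in the statement. After clearing denominators, the system $f_x(v/N_0)$ satisfies all the hypotheses of Theorem~\ref{thm:birch}. So $f_x$ has a zero with entries in $N_0^{-1}\Z$. Its image under $\pi$ solves $S_x$, and we may take $N=N_0^e$.
\end{proof}

\subsection*{Output}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
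The set $\Xi$ of real zeros of $F$ of norm one is compact. If $x\in V(\R)$ tends to infinity, then every limit point of $x/|x|$ lies in $\Xi$. Hence finitely many of the regions $U_\xi$ of Proposition~\ref{prop:real} cover $V(\R)$ outside a ball. The finitely many integer solutions in that ball are constant polynomial families.

Fix one of these regions and its frame $\nu$. By Propositions~\ref{prop:real} and~\ref{prop:denom}, every $x\in V^\circ(\Z)\cap U_\xi$ equals $X_0$ for a map $X$ of the form~\eqref{eq:X} with $p\circ X=g$ and with parameters in $N^{-1}\Z$. Put $\Psi(a)=\Phi_\nu(a/N)$. Proposition~\ref{prop:Phi} gives
\[
 V^\circ(\Z)\cap U_\xi\ \subseteq\ \Psi(\Z^r)\cap\Z^d\ \subseteq\ V(\Z).
\]
Let $Q$ be a common denominator of the coefficients of $\Psi$. For $a_0\in\Z^r$, the non-constant terms of $\Psi(a_0+Qa)$ have integer coefficients. So the middle set is the union of the polynomial families $a\mapsto\Psi(a_0+Qa)$, taken over those residues $a_0$ modulo $Q$ with $\Psi(a_0)\in\Z^d$.

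We have found finitely many polynomial families that lie in $V(\Z)$ and cover $V^\circ(\Z)$. If $p\ne F$, we are done. If $p=F$, we multiply each family by a new parameter and add the family $\{0\}$. The bounds on the degree and on the number of parameters come from Step~2.
\end{proof}

\section{From polynomial families to linear loops}\label{sec:loops}

\begin{proof}[Proof of Theorem~\ref{thm:loops}]
Write $V(\Z)$ as a finite union of sets $\Phi_l(\Z^r)$, where each $\Phi_l$ has integer coefficients and degree at most $C$. By adding unused parameters we may assume that $r$ is the same for all $l$, with $1\le r\le Cd$. Let $\mathbf m(a)$ be the vector of all monomials of degree at most $C$ in $a_1,\dots,a_r$. Then $\Phi_l(a)=L_l\,\mathbf m(a)$ for an integer matrix $L_l$. Our loops have the variables $(x,\mathbf m)$. There are at most $d+(r+1)^C\le d^{C'}$ of them, for a suitable $C'$.

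(1) The substitution $a_j\mapsto a_j\pm1$ acts on $\mathbf m(a)$ by an integer matrix $T_j^\pm$. Start from $(\Phi_1(0),\mathbf m(0))$, and allow the updates
\[
 (x,\mathbf m)\leftarrow(L_lT_j^\pm\mathbf m,\ T_j^\pm\mathbf m)
\]
for all $j$, all $l$ and both signs. Every reachable state has the form $(\Phi_l(a),\mathbf m(a))$. Conversely, every $a\in\Z^r$ is the end of a non-empty walk from the origin, and the last update can use any $l$. So the reachable set is $V(\Z)$.

(2) The implications (c)$\Rightarrow$(d)$\Rightarrow$(a) are immediate, as $\dim V=d-k>0$. If $V(\Z)$ is infinite, then it is unbounded, and a limit of the directions of its points is a non-zero real zero of $F$. This gives (a)$\Rightarrow$(b).

Assume (b). By Lemma~\ref{lem:local}(1), the ideal $\langle p_1,\dots,p_k\rangle$ is prime. There is a nonsingular zero over every $\Z_\ell$: this follows from smoothness if $p\ne F$, and from Lemma~\ref{lem:local}(2) if $p=F$. Let $x^*\in\Z^d$ be congruent modulo $2^n$ to a nonsingular zero in $\Z_2^d$. Theorem~\ref{thm:birch}, applied to $p(x^*+2^nx)$, gives an integer zero in the same residue class. So the $2$-adic closure of $V(\Z)$ contains a neighbourhood of a nonsingular point of $V(\Z_2)$. It follows that $V(\Z)$ is Zariski dense in $V$. Since $V$ is irreducible, some $\Phi_l$ has dense image.

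We finish with the diagonal loop of~\cite{KKV}. Let $\ell_1,\dots,\ell_r$ be distinct primes. They are multiplicatively independent, so the points $(\ell_1^n,\dots,\ell_r^n)$, $n\ge0$, are Zariski dense in $\C^r$. The substitution $(a_j)\mapsto(\ell_ja_j)$ acts on $\mathbf m(a)$ by a diagonal integer matrix $T$. Start from the state given by $a=(1,\dots,1)$, and use the single update $(x,\mathbf m)\leftarrow(L_lT\mathbf m,T\mathbf m)$. The reachable set is dense in $V$, so the invariant ideal is $\langle p_1,\dots,p_k\rangle$. This proves (c).
\end{proof}

\section{Further results}\label{sec:further}

\subsection{A Lower Bound on the Number of Variables}
For a general polynomial of degree $D$, realising its ideal by a single-path loop takes at least about $d^{D-1}/D!$ variables.

\begin{proposition}
Let $d,D\ge2$. For every polynomial $p$ of degree $D$ in $d$ variables outside a proper Zariski-closed set, each linear loop with invariant ideal $\langle p\rangle$ has at least $\bigl(\binom{d+D}{D}-1\bigr)/(d+1)$ variables.
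\end{proposition}

\begin{proof}
Let $s$ be the largest integer below this bound. If a loop has at most $s$ variables, then the sequence $x(n)$ satisfies a monic scalar recurrence of order $s$. So it is determined by $s(d+1)$ numbers, namely the coefficients of the recurrence and the first $s$ vectors. For a polynomial $f$ of degree at most $D$, the sequence $f(x(n))$ satisfies a monic recurrence of order $\binom{sd+D}{D}$. Hence it vanishes identically if that many initial terms do.

Consider the pairs consisting of such data and a polynomial, up to scaling, that spans the space of invariants of degree at most $D$. They form a constructible set of dimension at most $s(d+1)$, because the data determine the polynomial. The polynomials that occur are therefore not dense in the projective space of dimension $\binom{d+D}{D}-1$.
\end{proof}

\subsection{Necessity of the Hypotheses}

\begin{example}
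The equation $x^2-2y^2=1$ is smooth and has infinitely many integer solutions. In a polynomial solution, the factors $x\pm\sqrt2\,y$ are units and hence constant. So the solutions are not a finite union of polynomial families, and Theorem~\ref{thm:main} needs a lower bound on $d$. The equation
\[
 (x^2-2y^2-1)^2+z_1^2+\dots+z_{d-2}^2=0
\]
has the same integer solutions, padded with zeros, for every $d$. So a large number of variables is not enough without a hypothesis on singularities.
\end{example}

\section{Discussion and Conclusions}\label{sec:discussion}

\noindent\textbf{Related Works.}
The method of~\cite{HABK} finds loops with algebraic entries once the number of variables has been fixed. Rational loops are constructed in~\cite{KKV} for pure difference ideals, and by Hitarth, Kenison, Kov\'acs and Varonka~\cite{HKKV} for one quadratic equation. Ait El Manssour et al.\ show that non-trivial synthesis over $\Z$ is undecidable for arbitrary systems~\cite{AKSV}. They also decide whether a variety is an orbit closure of a commutative matrix group over $\overline\Q$ with a given number of generators~\cite{Det}. These works do not aim to reach every solution.

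The closest precedents for Theorem~\ref{thm:main} are Vaserstein's parametrisations of $\mathrm{SL}_2(\Z)$ and of the solutions of related quadratic equations~\cite{Vas}, and the parametrisations of Pythagorean quadruples, quintuples and sextuples by Frisch and Vaserstein~\cite{FV}. Those results apply in few variables and are not implied by ours. We know of no earlier theorem that gives complete parametrisations for general equations of degree three or more.

A second line of work concerns the unirationality of varieties of low degree, from Morin~\cite{Mor} to Harris, Mazur and Pandharipande~\cite{HMP} and Erman and Riedl~\cite{ER}. Lemma~\ref{lem:root} is a division-free form of Morin's idea of lowering the degree along linear subspaces. Brandes~\cite{Bra14,Bra17} applies the circle method to the equations for linear spaces on a hypersurface. She deduces unirationality over number fields, in many variables, when the degree is odd or the field is totally imaginary. Our construction of frames follows her strategy, and Lemma~\ref{lem:free} uses the diagonal argument of Birch~\cite{Bir}. A unirational parametrisation may have denominators and may miss most solutions. The retraction in Step~2, together with a second use of the circle method for each individual solution in Step~5, removes both defects.

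\smallskip
\noindent\textbf{Conclusions and Future Directions.}
For smooth systems in sufficiently many variables, linear updates can generate all integer solutions. Within this class, having infinitely many integer solutions is sufficient, as well as necessary, for the existence of a non-trivial integer loop, and polynomially many variables are enough.

Our method gives a very large threshold $d_0$, since the number $m$ in Lemma~\ref{lem:root} grows rapidly and then enters the bounds of Birch and Brauer. We have not estimated the number of families or the size of their coefficients. The question of bounding the number of program variables for arbitrary systems is not settled here. Finally, when $V(\R)$ is compact there are only finitely many integer solutions, but loops with rational entries may still exist, as rotations of a sphere show. We do not know whether every smooth system in sufficiently many variables with a nonsingular real zero generates the invariant ideal of a rational linear loop with auxiliary variables.

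\end{document}
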